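# Countably Additive Completeness for a First-Order Logic of Knowledge and Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We axiomatize the equality-free first-order logic of knowledge and probability of Tomović, Ognjanović and Doder over *countably additive* models with arbitrary constant domains. The calculus has countably many infinitary rules and is sound and strongly complete. The earlier completeness theorem concerns finitely additive models. We then add the consistency condition, under which agents distribute probability only over the states they consider possible. Countable domains still admit a strongly complete calculus, but over arbitrary domains the satisfiability of a single sentence becomes independent of ZFC. For that case we give a labelled calculus which is strongly complete if there is a Sierpiński set, and hence under the continuum hypothesis.

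## 1. Introduction

Agents in games and distributed systems regard some situations as possible, and they attach probabilities to situations. Fagin and Halpern [FH] combined these two forms of uncertainty in a propositional logic. Tomović, Ognjanović and Doder [TOD] added quantifiers and infinite groups of agents. Their main result is a strong completeness theorem for an infinitary calculus, over models whose probabilities are only finitely additive.

This restriction matters. Common knowledge is an intersection of countably many events, and countable additivity is what makes its probability the limit of the probabilities of its finite approximations. For countably additive measures, however, a Henkin model with a countable domain cannot suffice. The sentence

$$\forall x\,P_{i,\ge1}\neg R(x)\ \wedge\ P_{i,\ge1}\exists x\,R(x)\tag{1}$$

is true when the state is a uniformly distributed real number and $R$ holds of that number alone. It has no countably additive model with a countable domain.

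We keep the setting of [TOD]: a countable language without equality, a constant domain, and rigid terms. We go beyond that paper in two ways.

First, we prove **strong completeness for countably additive models** (Theorem 5.5). This is our main result. It holds in ZFC, the calculus stays within the original language, and the domains are unrestricted. The model we construct has a domain of size $\aleph_1$, which is optimal by (1). We also show that one rule of [TOD] is unsound for finitely additive models, and we give a corrected calculus for them (Example 2.3 and Corollary 5.6).

Second, we study countably additive models that satisfy the **consistency condition** of [FH].

- For countable domains there is a strongly complete calculus, and Polish state spaces suffice (Theorem 6.1).
- For arbitrary domains, one sentence is satisfiable exactly when some set of $\aleph_1$ reals is not Lebesgue null (Theorem 6.2). So, if ZFC is consistent, it cannot prove any calculus of the usual infinitary kind sound and complete for these models (Corollary 6.3).
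- A calculus with auxiliary state labels is sound for arbitrary domains, and is strongly complete if there is a Sierpiński set (Theorem 6.7).

There are several earlier completeness theorems for countably additive probability.

In the *propositional* case, strong completeness was studied by Goldblatt [Go], Meier [Me], and Ikodinović, Ognjanović, Perović and Rašković [IOPR]. Kozen, Mardare and Panangaden [KMP] obtained it with countably many instances of a nested Archimedean rule. Chopoghloo and Pourmahdian [CP] extended their method to dynamic operators and countable infinitary fragments. Our clause (N4) is a continuity rule in this tradition, which goes back to Hoover [Ho]. The null-set argument in Lemma 4.4 is adapted from [KMP, KLMP].

In the *first-order* case, the logics of Ognjanović and Rašković [OR], on which [TOD] builds, use finitely additive measures. Gaifman [Ga] and Scott and Krauss [SK] assign probabilities to classical formulas, without iterated probability operators. Hoover's logic omits the classical quantifiers. Baratella [Ba] obtains completeness for outer measures when no measure quantifier lies within the scope of a classical one. We know of no earlier strong completeness theorem for countably additive possible-world models in which quantifiers and probability operators are freely nested.

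The nesting of infinitary rules follows [TOD]. The use of the Barcan formula is standard [HC]. The chain of length $\omega_1$ in Section 6.3 is modelled on Keisler's proof for the quantifier "there exist uncountably many" [Ke].

Section 2 fixes the language and its models, and Section 3 presents the calculus. Section 4 collects its basic properties, which Section 5 uses to prove the main theorem. Section 6 treats the consistency condition, and Section 7 concludes.

## 2. Syntax and semantics

### 2.1. Syntax

Fix a nonempty countable set $\mathcal A$ of agents and a countable family $\mathcal G$ of nonempty subsets of $\mathcal A$. Terms are built from the variables $Var=\{x_0,x_1,\dots\}$ and countably many function symbols. There are countably many relation symbols of each arity, and no equality. Formulas are given by

$$\varphi::=\top\mid R(t_1,\dots,t_n)\mid\neg\varphi\mid\varphi\wedge\varphi\mid\forall x\varphi\mid K_i\varphi\mid E_G\varphi\mid C_G\varphi\mid P_{i,\ge r}\varphi\mid E^r_G\varphi\mid C^r_G\varphi,$$

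where $i\in\mathcal A$, $G\in\mathcal G$ and $r\in[0,1]\cap\mathbb Q$. Thresholds $r,q$ are always nonnegative rationals, and $P_{i,\ge r}\varphi$ stands for $\bot$ when $r>1$. We write $(E_G)^n$ for the $n$-th iterate of $E_G$, and put

$$(F_G^r)^0\varphi=\top,\qquad (F_G^r)^{n+1}\varphi=E_G^r\big(\varphi\wedge(F_G^r)^n\varphi\big).$$

A *theory* is a set of sentences. Formulas that differ only in the names of bound variables are identified. For a map $\tau$ from variables to terms, $\varphi^\tau$ is the result of simultaneous capture-avoiding substitution.

For a set $\Gamma$ of formulas, the sets $\theta\to\Gamma$, $\forall x\Gamma$, $K_i\Gamma$ and $P_{i,\ge r}\Gamma$ are formed member by member. The set of nonempty finite conjunctions of members of $\Gamma$ is denoted by $\Gamma^\wedge$.

The following notion replaces the $k$-nested implications of [TOD]. A limit pair $(\Gamma,\gamma)$ records that $\gamma$ means the conjunction of $\Gamma$.

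**Definition 2.1 (Limit pair).** The *basic* limit pairs are

- (B1) $(\{K_j\varphi: j\in G\},\ E_G\varphi)$;
- (B2) $(\{(E_G)^n\varphi: n\ge1\},\ C_G\varphi)$;
- (B3) $(\{K_jP_{j,\ge r}\varphi: j\in G\},\ E^r_G\varphi)$;
- (B4) $(\{(F^r_G)^n\varphi: n\ge0\},\ C^r_G\varphi)$;
- (B5) $(\{P_{i,\ge q}\varphi: q<r\},\ P_{i,\ge r}\varphi)$, for $0<r\le1$.

The *limit pairs* form the least class that contains these and, with each $(\Gamma,\gamma)$, contains

- (N1) $(\theta\to\Gamma,\ \theta\to\gamma)$;
- (N2) $(\forall x\Gamma,\ \forall x\gamma)$;
- (N3) $(K_i\Gamma,\ K_i\gamma)$;
- (N4) $(P_{i,\ge r}\Gamma^\wedge,\ P_{i,\ge r}\gamma)$, for $r\le 1$.

Every limit pair has three properties.

- (F1) $\Gamma$ is nonempty and countable, and each variable free in a member of $\Gamma$ is free in $\gamma$.
- (F2) $(\Gamma^\tau,\gamma^\tau)$ is a limit pair for every substitution $\tau$.
- (F3) Only finitely many limit pairs have second component $\gamma$.

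The first two follow by induction on the generation of pairs. In case (N2) of (F2), we use (F1) to rename the bound variable in all of $\Gamma$ at once. The third follows by induction on the length of $\gamma$, whose outermost shape leaves finitely many possibilities for the last step.

### 2.2. Semantics

**Definition 2.2 (Model).** A *model* $M=(S,D,I,\mathcal K,\mathcal P)$ consists of:

- nonempty sets $S$ of states and $D$ of objects;
- an interpretation $I(s)$ of the signature on $D$ for each state $s$, with the function symbols interpreted independently of $s$;
- a binary relation $\mathcal K_i$ on $S$ for each agent, with $\mathcal K_i(s)=\{t:s\mathcal K_it\}$;
- a finitely additive probability space $\mathcal P(i,s)=(S_{i,s},\chi_{i,s},\mu_{i,s})$, with $S_{i,s}\subseteq S$, for each agent and state.

Let $v:Var\to D$ be a valuation. The first-order clauses of satisfaction are the usual ones, and

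$$(M,s,v)\models K_i\varphi\iff (M,t,v)\models\varphi\text{ for all }t\in\mathcal K_i(s),$$

$$(M,s,v)\models P_{i,\ge r}\varphi\iff\mu_{i,s}(\{t\in S_{i,s}:(M,t,v)\models\varphi\})\ge r.$$

For a pair $(\Gamma,\gamma)$ of type (B1)–(B4), $\gamma$ holds by definition iff all members of $\Gamma$ hold. As in [TOD], we consider only *measurable* models: the sets in the clause for $P_{i,\ge r}$ must belong to $\chi_{i,s}$ for all $\varphi$ and $v$.

A *$\sigma$-model* is a measurable model in which every $\chi_{i,s}$ is a $\sigma$-algebra and every $\mu_{i,s}$ is countably additive. A theory *has* a model if all its members hold at one state of that model.

### 2.3. Axiomatization issues

Finitary calculi are ruled out by the results of [AH, Wo]. The infinitary calculus of [TOD] nests its rules under $K_i$ and $P_{i,\ge1}$. The next two examples show that this fits neither kind of additivity. They refer to the arXiv version of that paper.

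In both examples $S=S_{i,s}=\mathbb N$, all sets are measurable, the domain is a singleton, and all agents are alike. Let $R$ be nullary, and let $u$ be the two-valued measure of a nonprincipal ultrafilter on $\mathbb N$.

**Example 2.3.** Let $R$ hold only at $0$. Put $\mu_{i,0}=u$, and $\mu_{i,n}=(1-\frac1n)\delta_0+\frac1n\delta_1$ for $n\ge1$. Write $\Phi(\psi)$ for $\top\to P_{i,\ge1}(\top\to\psi)$.

The formula $P_{i,\ge1-1/k}R$ holds at all $n\ge k$, while $P_{i,\ge1}R$ holds nowhere. So state $0$ satisfies every $\Phi(P_{i,\ge1-1/k}R)$, but not $\Phi(P_{i,\ge1}R)$. Rule RA of [TOD] derives the latter from the former. Thus a theory can have a finitely additive model and be inconsistent in that calculus, and the soundness half of [TOD, Theorem 5.6] fails as stated.

**Example 2.4.** Let $R$ hold at all $n\ge1$, let $\mathcal K_i(n)=\{\max(n-1,0)\}$, and use the measure $\frac12u+\sum_n2^{-n-2}\delta_n$ at every state. Only the empty set is null, so $P_{i,\ge1}$ commutes with arbitrary conjunctions. Hence the calculus of [TOD] is sound for this model, once the misprinted $P_{i,<t}\varphi$ in its axiom P5 is read as $P_{i,<t}\psi$.

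The formula $(E_G)^kR$ holds exactly at the states $n>k$. So the theory

$$\{P_{i,\ge1/2}(E_GR\wedge\dots\wedge(E_G)^kR):k\ge1\}\cup\{\neg P_{i,\ge1/2}C_GR\}$$

holds here and is consistent in that calculus. It has no $\sigma$-model.

## 3. The axiomatization $Ax^\sigma$

The calculus has four groups of axioms and rules.

**I. First-order logic**

- Prop. All propositional tautologies.
- FO1. $\forall x(\varphi\to\psi)\to(\varphi\to\forall x\psi)$, if $x$ is not free in $\varphi$.
- FO2. $\forall x\varphi\to\varphi[t/x]$.
- MP. From $\varphi$ and $\varphi\to\psi$ infer $\psi$.
- FOR. From $\varphi$ infer $\forall x\varphi$.

**II. Knowledge**

- AK. $K_i\varphi\wedge K_i(\varphi\to\psi)\to K_i\psi$.
- BF. $\forall xK_i\varphi\to K_i\forall x\varphi$.
- RK. From $\varphi$ infer $K_i\varphi$.

**III. Probability** (in the style of Heifetz and Mongin [HM])

- P1. $P_{i,\ge0}\varphi$.
- P2. $P_{i,\ge1}\top$.
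- P3. $P_{i,\ge r}(\varphi\wedge\psi)\wedge P_{i,\ge q}(\varphi\wedge\neg\psi)\to P_{i,\ge r+q}\varphi$.
- P4. $P_{i,\ge r+q}\varphi\to P_{i,\ge r}(\varphi\wedge\psi)\vee P_{i,\ge q}(\varphi\wedge\neg\psi)$.
- RM. From $\varphi\to\psi$ infer $P_{i,\ge r}\varphi\to P_{i,\ge r}\psi$.

**IV. Limits.** For every limit pair $(\Gamma,\gamma)$:

- AL. $\gamma\to\delta$, for $\delta\in\Gamma$.
- RL. From all members of $\Gamma$ infer $\gamma$.

**Definition 3.1.** The *theorems* form the least set that contains the axioms and is closed under all the rules. For a set $T$ of formulas, $T\vdash\varphi$ means that $\varphi$ lies in the least set that contains $T$ and the theorems and is closed under MP and RL. The set $T$ is *consistent* if $T\nvdash\bot$.

By (F1) every derivation is countable, and by (F3) there are countably many instances of RL.

The next definition is relative to a nonempty set $U$ of variables. Until Section 6.3, only $U=Var$ is needed. Let $For(U)$ be the set of formulas whose free variables lie in $U$.

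**Definition 3.2.** A set $\Lambda\subseteq For(U)$ is

- *closed* if it contains the theorems in $For(U)$ and is closed under MP and RL within $For(U)$;
- *maximal* if it is closed and contains exactly one of $\varphi,\neg\varphi$ for each $\varphi\in For(U)$;
- *witnessed* if it contains a formula $\forall x\varphi\in For(U)$ whenever it contains $\varphi[y/x]$ for all $y\in U$;
- *saturated* if it is maximal and witnessed.

If $\Lambda$ is closed and $(\Gamma,\gamma)$ is a limit pair with $\gamma\in For(U)$, then AL and RL give

$$\gamma\in\Lambda\iff\Gamma\subseteq\Lambda.\tag{2}$$

**Theorem 3.3 (Soundness).** *If $T\vdash\varphi$, then $\varphi$ holds at every state and valuation of a $\sigma$-model at which $T$ holds.*

*Proof.* We check by induction on limit pairs that, at every state and valuation, $\gamma$ holds iff all members of $\Gamma$ hold. This is clear for basic pairs. It is preserved by (N1)–(N3), because those operations commute with arbitrary conjunctions.

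For (N4), the truth set of $\gamma$ is the intersection of the countably many truth sets of members of $\Gamma$. By countable additivity, its measure is the infimum of the measures of the finite subintersections.

So AL is valid, and RL preserves truth at a state. The other axioms are plainly valid, MP preserves truth, and FOR, RK and RM preserve validity. ∎

## 4. Some theorems of $Ax^\sigma$

**Theorem 4.1 (Deduction and generalization).**

1. *If $T\cup\{\theta\}\vdash\varphi$, then $T\vdash\theta\to\varphi$.*
2. *If $T\vdash\varphi$ and $x$ is not free in $T$, then $T\vdash\forall x\varphi$.*

*Proof.* Use induction on the derivation. The cases of premises, theorems and MP are as in first-order logic. An application of RL to $(\Gamma,\gamma)$ is replaced by an application to the pair given by (N1) in part 1, and by (N2) in part 2. ∎

**Lemma 4.2.** *Let $\Lambda\subseteq For(U)$ be closed, with $\bot\notin\Lambda$, and let $\tau$ map all variables into $U$. Then $\{\varphi:\varphi^\tau\in\Lambda\}$ is consistent. In particular, $\Lambda$ is consistent.*

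*Proof.* By FOR and FO2, substitution instances of theorems are theorems. So the displayed set contains all theorems. It is closed under MP, it is closed under RL by (F2), and it omits $\bot$. For the last claim, take $\tau$ to be the identity on $U$. ∎

Put $\Delta/K_i=\{\varphi:K_i\varphi\in\Delta\}$.

**Lemma 4.3.** *If $\Delta$ is saturated, then $\Delta/K_i$ is closed and witnessed.*

*Proof.* It contains the theorems by RK. It is closed under MP by AK, and under RL by (N3). If $K_i\varphi[y/x]\in\Delta$ for all $y$, then $\forall xK_i\varphi\in\Delta$, and BF gives $K_i\forall x\varphi\in\Delta$. ∎

For countable $U$, let $X(U)$ be the space of Boolean valuations of $For(U)$. We identify a valuation with the set $p$ of formulas it makes true. The space is compact and metrizable, and its clopen sets are the sets $\widehat\varphi=\{p:\varphi\in p\}$. We have $\widehat\varphi\subseteq\widehat\psi$ iff $\varphi\to\psi$ is a tautology. By compactness and Carathéodory's theorem, every finite, finitely additive measure on the clopen sets extends uniquely to a Borel measure.

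Let $\Omega\subseteq X(Var)$ be the set of maximal sets. It consists of the valuations that contain all theorems and avoid the countably many closed sets

$$\Big(\bigcap_{\delta\in\Gamma}\widehat\delta\Big)\setminus\widehat\gamma,\qquad(\Gamma,\gamma)\text{ a limit pair}.\tag{3}$$

So $\Omega$ is a $G_\delta$ set.

**Lemma 4.4.** *For each maximal $\Delta$ and each agent $i$, there is a Borel probability measure $m_{i,\Delta}$ on $X(Var)$ such that*

$$P_{i,\ge r}\varphi\in\Delta\iff m_{i,\Delta}(\widehat\varphi)\ge r.$$

*Moreover, $m_{i,\Delta}(\Omega)=1$.*

*Proof.* Put $m(\varphi)=\sup\{r:P_{i,\ge r}\varphi\in\Delta\}$. By P1, and by (2) for (B5), we have $P_{i,\ge r}\varphi\in\Delta$ iff $r\le m(\varphi)$. By RM, $\vdash\varphi\to\psi$ implies $m(\varphi)\le m(\psi)$. Together with P2, this gives $m(\theta)=1$ for every theorem $\theta$.

Axiom P3 gives $m(\varphi)\ge m(\varphi\wedge\psi)+m(\varphi\wedge\neg\psi)$. If the inequality were strict, we could choose $r>m(\varphi\wedge\psi)$ and $q>m(\varphi\wedge\neg\psi)$ with $r+q\le m(\varphi)$, contrary to P4. So $m$ defines a finitely additive probability on the clopen sets. Let $m_{i,\Delta}$ be its Borel extension.

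It remains to show that each set (3) is null. Put

$$c=m_{i,\Delta}\Big(\bigcap_{\delta\in\Gamma}\widehat\delta\Big)=\inf\{m(\eta):\eta\in\Gamma^\wedge\}.$$

For every $r\le c$ we have $P_{i,\ge r}\Gamma^\wedge\subseteq\Delta$, so $P_{i,\ge r}\gamma\in\Delta$ by (N4). Thus $m(\gamma)\ge c$. By AL, $\widehat\gamma$ is contained in the intersection up to a null set. Hence (3) is null. ∎

## 5. Completeness

Lemma 4.4 gives a measure concentrated on maximal sets. By (1), it need not be concentrated on witnessed sets. We therefore give each randomly drawn state its own block of witnesses, chosen from $\aleph_1$ blocks. Any fixed object almost surely lies outside the chosen block, so the witnesses do not affect the probability of any formula.

### 5.1. Lindenbaum's theorem

**Theorem 5.1.** *Let $U$ be countable.*

1. *If $\Lambda\subseteq For(U)$ is closed and witnessed, and $\psi\in For(U)\setminus\Lambda$, then some saturated subset of $For(U)$ contains $\Lambda\cup\{\neg\psi\}$.*
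2. *If $T\subseteq For(U)$ is consistent, and infinitely many variables of $U$ are not free in $T$, then some saturated subset of $For(U)$ contains $T$.*

*Proof.* 1. Call $(\Gamma,\gamma)$ a *requirement* if $\gamma\in For(U)$ and the pair is either a limit pair or of the form $(\{\varphi[y/x]:y\in U\},\forall x\varphi)$. For every requirement and every $\theta\in For(U)$,

$$(\theta\to\Gamma)\subseteq\Lambda\quad\text{implies}\quad(\theta\to\gamma)\in\Lambda.\tag{4}$$

For limit pairs this follows from (N1). In the other case, choose $x$ not free in $\theta$, and use witnessing and FO1.

List all formulas of $For(U)$ and all requirements in one sequence. Put $\theta_0=\neg\psi$. We define $\theta_{n+1}=\theta_n\wedge\eta_n$ so that $\neg\theta_n\notin\Lambda$ for all $n$.

- If the $n$-th item is a formula $\varphi$, let $\eta_n$ be one of $\varphi,\neg\varphi$ with $\neg(\theta_n\wedge\eta_n)\notin\Lambda$.
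- If it is $(\Gamma,\gamma)$ and $(\theta_n\to\gamma)\in\Lambda$, let $\eta_n=\top$.
- If it is $(\Gamma,\gamma)$ and $(\theta_n\to\gamma)\notin\Lambda$, use (4) to choose $\delta\in\Gamma$ with $(\theta_n\to\delta)\notin\Lambda$, and let $\eta_n=\neg\delta$.

Put $\Delta=\{\varphi:(\theta_n\to\varphi)\in\Lambda\text{ for some }n\}$. This set contains $\Lambda\cup\{\neg\psi\}$, is closed under MP, omits $\bot$, and decides every formula. For each requirement it contains either $\gamma$ or the negation of a member of $\Gamma$. So it is saturated.

2. The set $\Lambda=\{\varphi\in For(U):T\vdash\varphi\}$ is closed. It is witnessed by Theorem 4.1(2), applied to a variable of $U$ that is free neither in $T$ nor in $\forall x\varphi$. Apply part 1 with $\psi=\bot$. ∎

### 5.2. Canonical model

Let $e$ be the substitution $x_n\mapsto x_{2n}$. For $p\in\Omega$, the set $p^e=\{\varphi^e:\varphi\in p\}$ is consistent, by Lemma 4.2 with $\tau(x_n)=x_{\lfloor n/2\rfloor}$. No variable of odd index is free in it. So we can choose a saturated set $p^+\supseteq p^e$. Since $p$ decides every formula,

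$$\varphi^e\in p^+\iff\varphi\in p.\tag{5}$$

The choice of $p^+$ need not be measurable in $p$.

Let $V=\omega_1\times Var$, and call $\{\xi\}\times Var$ the $\xi$-th *block*. Let $D$ be the set of formal terms built by the function symbols from the elements of $V$. Then $|D|=\aleph_1$.

A surjection $\pi:V\to Var$ extends homomorphically to a surjection, also written $\pi$, from $D$ onto the terms of the language. For $\xi<\omega_1$, define another surjection $\pi_\xi:V\to Var$ by

$$\pi_\xi(\zeta,x)=\begin{cases}x&\text{if }\zeta=\xi,\\ e(\pi(\zeta,x))&\text{if }\zeta\ne\xi.\end{cases}$$

**Definition 5.2 (Canonical model).** The structure $M^*$ has domain $D$, on which the function symbols act formally. Its other components are as follows.

- The set $S$ of states consists of the pairs $(\Delta,\pi)$, where $\Delta$ is saturated and $\pi:V\to Var$ is surjective.
- $R(d_1,\dots,d_n)$ holds at $(\Delta,\pi)$ iff $R(\pi d_1,\dots,\pi d_n)\in\Delta$.
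- $(\Delta,\pi)\,\mathcal K_i\,(\Delta',\pi')$ iff $\pi'=\pi$ and $\Delta/K_i\subseteq\Delta'$.
- For $s=(\Delta,\pi)$, let $S_{i,s}=S$. A set $Y\subseteq S$ belongs to $\chi_{i,s}$ iff there is a Borel set $H\subseteq\Omega$ such that
$$\{p\in\Omega:(p^+,\pi_\xi)\in Y\}=H\quad\text{for all but countably many }\xi<\omega_1.$$
In that case $\mu_{i,s}(Y)=m_{i,\Delta}(H)$.

For a valuation $v:Var\to D$, the composite $\pi v$ is a substitution. Put

$$\|\varphi\|_v=\{(\Delta,\pi)\in S:\varphi^{\pi v}\in\Delta\}.$$

**Lemma 5.3.** *For each state $s=(\Delta,\pi)$, the triple $(S,\chi_{i,s},\mu_{i,s})$ is a countably additive probability space. Every $\|\varphi\|_v$ belongs to $\chi_{i,s}$, and*

$$\mu_{i,s}(\|\varphi\|_v)=m_{i,\Delta}\big(\widehat{\varphi^{\pi v}}\big).$$

*Proof.* Since $\omega_1$ is uncountable, $Y$ determines $H$. The map $Y\mapsto H$ sends $S$ to $\Omega$ and respects complements. It respects countable unions, because a countable union of countable exceptional sets is countable. So $\chi_{i,s}$ is a $\sigma$-algebra, and $\mu_{i,s}$ is countably additive. Its total mass is $m_{i,\Delta}(\Omega)=1$.

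The terms $v(x)$, for $x\in Var$, involve only countably many blocks. For every other $\xi$ we have $\varphi^{\pi_\xi v}=(\varphi^{\pi v})^e$. For such $\xi$, (5) gives

$$(p^+,\pi_\xi)\in\|\varphi\|_v\iff\varphi^{\pi v}\in p.$$

Thus $H=\Omega\cap\widehat{\varphi^{\pi v}}$ serves for $\|\varphi\|_v$. ∎

**Lemma 5.4 (Truth lemma).** *For all $\varphi$, $v$ and states $(\Delta,\pi)$,*

$$(M^*,(\Delta,\pi),v)\models\varphi\iff\varphi^{\pi v}\in\Delta.$$

*In particular, $M^*$ is a $\sigma$-model.*

*Proof.* Assign ordinal ranks to formulas as follows. Atomic formulas and $\top$ have rank $0$. The operations $\neg,\wedge,\forall x,K_i,P_{i,\ge r}$ add $1$ to the largest rank of their arguments. The operators $E_G,E_G^r$ add $3$, and $C_G,C_G^r$ add $\omega$. In (B1)–(B4), the members of $\Gamma$ then have smaller rank than $\gamma$.

We use induction on rank, for all states and valuations at once. By Lemma 5.3, each truth set is measurable as soon as the claim is known for its formula. The atomic and Boolean cases are immediate.

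*Case $\forall x\psi$.* By FO2 and witnessing, $(\forall x\psi)^{\pi v}\in\Delta$ iff all its instances by terms belong to $\Delta$. Since $\pi$ maps $D$ onto the terms, these instances are exactly the formulas $\psi^{\pi(v[d/x])}$ with $d\in D$. Apply the induction hypothesis.

*Case $K_i\psi$.* If $K_i\psi^{\pi v}\in\Delta$, then $\psi^{\pi v}\in\Delta'$ for every successor $(\Delta',\pi)$. Otherwise Lemma 4.3 and Theorem 5.1(1) give a saturated $\Delta'\supseteq\Delta/K_i$ that omits $\psi^{\pi v}$. Then $(\Delta',\pi)$ is a successor at which $\psi$ fails.

*Case $P_{i,\ge r}\psi$.* The truth set of $\psi$ is $\|\psi\|_v$. By Lemmas 5.3 and 4.4, its measure is at least $r$ iff $P_{i,\ge r}\psi^{\pi v}\in\Delta$.

*The four group operators.* Apply (2) to $(\Gamma^{\pi v},\gamma^{\pi v})$, and the induction hypothesis to the members of $\Gamma$. ∎

### 5.3. Completeness theorem

**Theorem 5.5 (Strong completeness).** *A theory is consistent in $Ax^\sigma$ if and only if it has a $\sigma$-model. The model can be chosen with a domain of cardinality $\aleph_1$. Consequently, a sentence is derivable from a theory iff it follows from that theory in all $\sigma$-models.*

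*Proof.* One direction is Theorem 3.3. A consistent theory $T$ has no free variables, so Theorem 5.1(2) extends it to a saturated set $\Delta$. By Lemma 5.4, $T$ holds at $(\Delta,\pi)$ in $M^*$, for any surjection $\pi$. The last claim follows by Theorem 4.1(1). ∎

The same construction repairs the finitely additive theorem. Let $Ax^f$ be the calculus obtained by deleting clause (N4).

**Corollary 5.6.** *A theory is consistent in $Ax^f$ iff it has a measurable, finitely additive model.*

*Proof.* The soundness proof used countable additivity only for (N4). The completeness proof used (N4) only to show that $m_{i,\Delta}(\Omega)=1$.

Suppose that $\Omega\cap\widehat\varphi\subseteq\widehat\psi$. Then $\{\varphi,\neg\psi\}$ is inconsistent by Theorem 5.1(2), so $\vdash\varphi\to\psi$. Hence the function $m$ from the proof of Lemma 4.4 defines a finitely additive probability on the algebra of sets $\Omega\cap\widehat\varphi$. In Definition 5.2, use this algebra and this measure in place of the Borel sets and $m_{i,\Delta}$. Lemma 5.3 then holds with finite additivity, and the proof of Lemma 5.4 is unchanged. ∎

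## 6. Adding the consistency condition

A model satisfies the *consistency condition* [FH] if $S_{i,s}\subseteq\mathcal K_i(s)$ for all $i$ and $s$. We call a $\sigma$-model with this property a *CON-model*. Such models validate

$$\text{CON.}\qquad K_i\varphi\to P_{i,\ge1}\varphi.$$

The construction of Section 5.2 does not give CON-models, since knowledge preserves $\pi$ while probability changes it. We shall see that this obstacle is essential.

### 6.1. Countable domains

Let $Ax^\sigma_\omega$ be obtained by adding the following basic pairs, which express Gaifman's condition [Ga]:

$$\text{(B6)}\qquad\Big(\Big\{\forall y_1\dots\forall y_n\,P_{i,\ge r}\bigwedge_{k=1}^n\varphi[y_k/x]:n\ge1\Big\},\ \ P_{i,\ge r}\forall x\varphi\Big).$$

Here $r\le1$, and the $y_k$ are distinct variables not free in $\forall x\varphi$. Properties (F1)–(F3), the results of Section 4, and Theorem 5.1 remain true, with or without CON.

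**Theorem 6.1.** *A theory is consistent in $Ax^\sigma_\omega$ iff it has a $\sigma$-model with a countable domain. It is consistent in $Ax^\sigma_\omega+\mathrm{CON}$ iff it has a CON-model with a countable domain. In both cases the state space can be chosen Polish, with Borel measures that depend measurably on the state.*

*Proof.* Over a countable domain, the truth set of $\forall x\varphi$ is a countable intersection. So (B6) is sound for the same reason as (N4).

For completeness, let $S_0$ be the set of saturated sets. It is obtained from $\Omega$ by removing the closed sets

$$\Big(\bigcap_y\widehat{\varphi[y/x]}\Big)\setminus\widehat{\forall x\varphi}.\tag{6}$$

Thus $S_0$ is a $G_\delta$ set, and hence Polish.

Let $\Delta\in S_0$, and let $c$ be the $m_{i,\Delta}$-measure of the intersection in (6). If $r\le c$, then $P_{i,\ge r}\bigwedge_k\varphi[z_k/x]\in\Delta$ for all variables $z_1,\dots,z_n$. By witnessing, all the premises in (B6) belong to $\Delta$, so $P_{i,\ge r}\forall x\varphi\in\Delta$. With FO2, this shows that (6) is null. Therefore $m_{i,\Delta}(S_0)=1$.

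Take $S_0$ as the state space and the terms as the domain. Let $R(\bar t)$ hold at $\Delta$ iff it belongs to $\Delta$. Let $\Delta\,\mathcal K_i\,\Delta'$ iff $\Delta/K_i\subseteq\Delta'$, and put $\mu_{i,\Delta}=m_{i,\Delta}$. The proof of Lemma 5.4 applies with $\pi$ replaced by the identity, and Theorem 5.1(2) supplies a state satisfying the given theory.

The map $\Delta\mapsto m_{i,\Delta}(H)$ is Borel for clopen $H$ by Lemma 4.4. By the monotone class theorem, it is Borel for all Borel $H$.

Finally, with CON, $\mathcal K_i(\Delta)$ is a countable intersection of sets of measure one. We may then take $S_{i,\Delta}=\mathcal K_i(\Delta)$. ∎

### 6.2. Arbitrary domains: independence

Let $\mathrm{non}(\mathcal N)$ be the least cardinality of a set of reals that is not Lebesgue null. It equals $\aleph_1$ under the continuum hypothesis (CH). It equals $\aleph_2$ after $\aleph_2$ Cohen reals are added to a model of CH [BJ].

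Fix one agent and omit its index. Take binary relation symbols $\preceq,Q$ and unary ones $A,B,N$. Write $x\prec y$ for $\neg(y\preceq x)$, and $x\approx y$ for $x\preceq y\wedge y\preceq x$. Let $\varrho$ be the conjunction of the universal closures of the following formulas.

- (a) $x\preceq y\vee y\preceq x$, and $x\preceq y\wedge y\preceq z\to x\preceq z$.
- (b) $x\preceq y\to\neg P_{\ge1}\neg Q(x,y)$, and $x\prec x'\to K\neg(Q(x,y)\wedge Q(x',y))$.
- (c) $K\exists xA(x)$, and $x\approx x'\wedge\neg K\neg(A(x)\wedge B(z))\to K(A(x')\to B(z))$.
- (d) $\exists zN(z)$, and $N(z)\to\exists z'(N(z')\wedge z\prec z')$.
- (e) $N(z)\wedge N(z')\wedge z\prec z'\to P_{\ge1/4}(B(z)\leftrightarrow\neg B(z'))$.

**Theorem 6.2.** *The sentence $\varrho$ has a CON-model if and only if $\mathrm{non}(\mathcal N)=\aleph_1$.*

*Proof.* Suppose that $\varrho$ holds at a state $s$ of a CON-model. We read $\preceq$ and $N$ at $s$. By (a), $D/{\approx}$ is linearly ordered.

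Fix $y$. By (b) and the consistency condition, inequivalent elements $x\preceq y$ give disjoint events $Q(x,y)$ of positive measure. So there are only countably many classes below $y$. A linear order with this property has at most $\aleph_1$ elements.

By (d), choose $z_0\prec z_1\prec\cdots$ in $N$. Define a measurable map $h:S_s\to2^\omega$ by setting $h(t)(n)=1$ iff $B(z_n)$ holds at $t$. By (c), each $t\in S_s$ satisfies $A(x)$ for some $x$, and the class of any such $x$ determines $h(t)$. Hence the range $Z$ of $h$ has size at most $\aleph_1$.

Let $\nu$ be the image of $\mu_s$ under $h$. Every Borel superset of $Z$ has $\nu$-measure one. Suppose that $\nu$ were concentrated on a countable set. By diagonalization, a subsequence of the coordinate functions would converge almost everywhere, and therefore in measure. This contradicts (e).

So the atomless part of $\nu$ is nonzero, and $Z$ is not null for it. Every atomless Borel probability on a Polish space is Borel isomorphic to Lebesgue measure on $[0,1]$ [Kec, 17.41]. Thus $\mathrm{non}(\mathcal N)=\aleph_1$.

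Conversely, identify $2^\omega$ with the subsets of $\omega$, and let $\lambda$ be the fair-coin measure. Take a non-null set of size $\aleph_1$, close it under finite changes, and delete its finite members. By the zero–one law, the resulting set $Z$ has outer measure one. Enumerate it without repetition as $\{r_\xi:\omega\le\xi<\omega_1\}$. For each $y<\omega_1$, choose an injection $f_y:y+1\to\omega$.

Let $D=\omega_1$ and $S=\{o\}\cup\omega_1$, where $o$ is a new point. Interpret the symbols as follows.

- At $o$, the relation $\preceq$ is the usual order, and $N=\omega$.
- At each $t<\omega_1$, let $A=\{t\}$.
- At $k<\omega$, let $Q=\{(x,y):x\le y,\ f_y(x)=k\}$.
- At $\xi\ge\omega$, let $B=r_\xi$.

All other relations are empty, and all functions are constantly $0$. For every agent, put $\mathcal K(t)=S_t=\{t\}$ for $t<\omega_1$, and $\mathcal K(o)=S_o=\omega_1$.

A set $Y\subseteq\omega_1$ is measurable at $o$ if $\{r_\xi:\xi\in Y\setminus\omega\}=H\cap Z$ for some Borel $H$. In that case put

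$$\mu_o(Y)=\sum_{k\in Y\cap\omega}2^{-k-2}+\tfrac12\lambda(H).$$

This is well defined and countably additive, because $Z$ has outer measure one.

We must check that every formula is measurable at $o$. Let the finite set $W$ consist of $0$ and the values of its free variables. Suppose that $\xi,\xi'\notin\omega\cup W$ and $r_\xi\cap W=r_{\xi'}\cap W$. Some permutation of $\omega_1$ fixes $W$ pointwise, sends $\xi$ to $\xi'$, and maps $r_\xi$ onto $r_{\xi'}$. It is an isomorphism between the first-order structures at $\xi$ and $\xi'$. Each of these states sees only itself, so the formula has the same truth value at both.

Thus, on the states $\xi\ge\omega$, the truth set agrees with the trace of a clopen set up to finitely many points. It is therefore measurable, and we have a CON-model. Clauses (a)–(e) hold at $o$ directly from the definitions. In (e), the probability is $\frac12\cdot\frac12$. ∎

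**Corollary 6.3.** *Assume that ZFC is consistent. Consider any calculus for the one-agent language whose theorems are defined by a $\Sigma^1_2$ or $\Pi^1_2$ formula. Then ZFC does not prove that the sentences provable in it are exactly those valid in all CON-models.*

*Proof.* The sentence $\neg\varrho$ is not valid in a model of CH, and it becomes valid after $\aleph_2$ Cohen reals are added. Its provability does not change, by Shoenfield's theorem that $\Sigma^1_2$ statements are absolute between such models [Je]. ∎

This covers every computably presented calculus with countably many rules of countably many premises. Indeed, membership in every set closed under such rules is a $\Pi^1_1$ condition.

### 6.3. Arbitrary domains: a labelled calculus

A *Sierpiński set* is an uncountable subset of $[0,1]$ that meets every Lebesgue null set in a countable set. CH implies that one exists [BJ]. We show that such a set is enough for completeness over CON-models.

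Derivations will use *state variables* $a,b,c,\dots$, in the manner of labelled deduction. The *labelled formulas* are

$$\Phi::=\top\mid a{:}\varphi\mid a\,\mathsf R_i\,b\mid\neg\Phi\mid\Phi\wedge\Phi\mid\forall x\Phi\mid\forall a\Phi\mid\Pi^a_{i,\ge r}b\,\Phi,$$

where $\varphi$ is a formula of Section 2.1.

The formula $a{:}\varphi$ says that $\varphi$ holds at $a$, and $\mathsf R_i$ denotes $\mathcal K_i$. The last construct binds $b$. It says that the states $b\in S_{i,a}$ satisfying $\Phi$ form a set of *inner* $\mu_{i,a}$-measure at least $r$. Inner measure, also used in [FH], is needed because labelled formulas may define nonmeasurable sets. When $i$ and $a\ne b$ are fixed, we write $\Pi_r\Phi$, which stands for $\bot$ if $r>1$.

The basic labelled limit pairs are $(a{:}\Gamma,a{:}\gamma)$, for $(\Gamma,\gamma)$ of type (B1)–(B4), and $(\{\Pi_q\Phi:q<r\},\Pi_r\Phi)$, for $0<r\le1$. We close them under (N1), under (N2) for both sorts, and under (N4) with $\Pi_r$ in place of $P_{i,\ge r}$.

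The calculus $Ax^{lab}$ consists of groups I and IV for labelled formulas, together with two further groups.

**Truth axioms**

- $a{:}\top$.
- $a{:}\neg\varphi\leftrightarrow\neg(a{:}\varphi)$.
- $a{:}(\varphi\wedge\psi)\leftrightarrow(a{:}\varphi\wedge a{:}\psi)$.
- $a{:}\forall x\varphi\leftrightarrow\forall x(a{:}\varphi)$.
- $a{:}K_i\varphi\leftrightarrow\forall b(a\,\mathsf R_i\,b\to b{:}\varphi)$.
- $a{:}P_{i,\ge r}\varphi\leftrightarrow\Pi_r(b{:}\varphi)$.

**Inner measure axioms**

- I1. $\Pi_0\Phi$.
- I2. $\Pi_1(a\,\mathsf R_i\,b)$.
- I3. $\forall b(\Phi\to\Psi)\to(\Pi_r\Phi\to\Pi_r\Psi)$.
- I4. $\Pi_r\Phi\wedge\Pi_q\Psi\to\Pi_{r+q-1}(\Phi\wedge\Psi)$, for $r+q\ge1$.
- I5. $\Pi_r(\Phi\wedge b{:}\varphi)\wedge\Pi_q(\Phi\wedge\neg b{:}\varphi)\to\Pi_{r+q}\Phi$.
- I6. $\Pi_{r+q}\Phi\to\Pi_r(\Phi\wedge b{:}\varphi)\vee\Pi_q(\Phi\wedge\neg b{:}\varphi)$.

A theory $T$ is *consistent in $Ax^{lab}$* if $\{a{:}\varphi:\varphi\in T\}$ is consistent. In the proofs we allow $\aleph_1$ variables of each sort. This does not affect the consistency of theories, since a derivation is countable and its variables can be renamed.

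Properties (F1)–(F3) hold for labelled pairs. Theorem 4.1, Lemma 4.2 and Theorem 5.1 use only these properties, clauses (N1) and (N2), and groups I and IV. They therefore hold for $Ax^{lab}$, with each condition on variables imposed on both sorts.

We shall also use that the union of a chain of saturated sets, over increasing sets of variables, is saturated. Indeed, each member of the chain is the restriction of the union to its own variables. By (F1), each requirement is then met within a single member.

**Lemma 6.4.** *$Ax^{lab}$ is sound for CON-models.*

*Proof.* In a countably additive probability space, every set $Y$ has a measurable subset $Y^\circ$ whose measure is the inner measure $\mu_*(Y)$. Intersecting such subsets proves I4. Axioms I5 and I6 follow from the identity $\mu_*(Y)=\mu_*(Y\cap H)+\mu_*(Y\setminus H)$ for measurable $H$. Axiom I2 follows from the consistency condition.

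For (N4), let $Y_0\supseteq Y_1\supseteq\cdots$ all have inner measure at least $r$. Then $\limsup_nY_n^\circ$ is contained in $\bigcap_nY_n$ and has measure at least $r$. The remaining cases are as in Theorem 3.3. ∎

Let $\Delta$ be a saturated set of labelled formulas over a countable set $U$. Fix an agent $i$ and state variables $a\in U$ and $b\notin U$. For $\Phi$ with free variables in $U\cup\{b\}$, put

$$\iota(\Phi)=\sup\{r:\Pi_r\Phi\in\Delta\}.$$

As in Lemma 4.4, $\Pi_r\Phi\in\Delta$ iff $r\le\iota(\Phi)$. The axioms and (N4) give the following.

- (ι1) $\iota(a\,\mathsf R_i\,b)=1$, and $\iota(\Phi)\le\iota(\Psi)$ whenever $\forall b(\Phi\to\Psi)\in\Delta$.
- (ι2) $\iota(\Phi\wedge\Psi)\ge\iota(\Phi)+\iota(\Psi)-1$.
- (ι3) $\iota(\Phi)=\iota(\Phi\wedge b{:}\varphi)+\iota(\Phi\wedge\neg b{:}\varphi)$.
- (ι4) $\iota(\gamma)=\inf\{\iota(\eta):\eta\in\Gamma^\wedge\}$ for each limit pair $(\Gamma,\gamma)$.

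In particular, $\iota(\top)=1$ and $\iota(\bot)=0$.

Fix $U'\subseteq U$. Let $X=X(U')$ be the space of Boolean valuations of the *unlabelled* formulas with free variables in $U'$. By (ι1), (ι3) and the truth axioms, the map $\widehat\varphi\mapsto\iota(\Phi\wedge b{:}\varphi)$ is well defined and finitely additive. Let $m_\Phi$ be its Borel extension, and put $m=m_\top$. Then

$$m(\widehat\varphi)=\sup\{r:(a{:}P_{i,\ge r}\varphi)\in\Delta\}.\tag{7}$$

So $m$ does not change when $\Delta$ is enlarged to another saturated set. For $p\in X$, put

$$\Sigma(b,p)=\{a\,\mathsf R_i\,b\}\cup\{b{:}\varphi:\varphi\in p\}.$$

**Lemma 6.5.** *For $m$-almost every $p\in X$, the set $\Delta\cup\Sigma(b,p)$ is consistent.*

*Proof.* By (ι1), $m_\Phi\le m$. So $m_\Phi$ has a Radon–Nikodym density $g_\Phi:X\to[0,1]$ with respect to $m$. We claim that each of the following holds almost everywhere.

1. $g_\Phi=1$ if $\Phi$ is a theorem, a member of $\Delta$, or $a\,\mathsf R_i\,b$.
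2. $g_\bot=0$, and $g_{b:\varphi}$ is the indicator function of $\widehat\varphi$.
3. $1-g_\Psi\le(1-g_\Phi)+(1-g_{\Phi\to\Psi})$.
4. $g_\gamma=\inf\{g_\eta:\eta\in\Gamma^\wedge\}$ for each limit pair $(\Gamma,\gamma)$.

In statement 1, (ι1) gives $\int g_\Phi\,dm=\iota(\Phi)=1$. Statement 2 follows by integrating over clopen sets.

For statement 3, write $\theta$ for $b{:}\varphi$. By (ι3), $\iota(\theta\to\Phi)=\iota(\Phi\wedge\theta)+1-\iota(\theta)$. That is,

$$1-\iota(\theta\to\Phi)=\int_{\widehat\varphi}(1-g_\Phi)\,dm.$$

The conjunction of $\theta\to\Phi$ and $\theta\to(\Phi\to\Psi)$ implies $\theta\to\Psi$. So (ι1) and (ι2) give the inequality in statement 3 after integration over any clopen set. It therefore holds almost everywhere.

For statement 4, enumerate $\Gamma$, and let $\eta_n$ be the conjunction of its first $n$ terms. By (ι1), the functions $g_{\eta_n}$ decrease, dominate $g_\gamma$, and have the same infimum as all the $g_\eta$, almost everywhere. By (ι4), that infimum has the same integral as $g_\gamma$. This proves the claim.

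There are only countably many instances of statements 1–4, so almost every $p$ satisfies them all. For such $p$, put

$$\Lambda_p=\{\Phi:g_\Phi(p)=1\}.$$

This set contains the theorems over $U\cup\{b\}$ and is closed under MP, by statements 1 and 3. It is therefore closed under finite conjunctions, and so under RL by statement 4. It omits $\bot$ and contains $\Delta\cup\Sigma(b,p)$. By Lemma 4.2, it is consistent. ∎

Fix distinct state variables $b_0,b_1,\dots$ outside $U$. Call a sequence $(p_n)\in X^\omega$ *realizable over $\Delta$* if $\Delta\cup\bigcup_n\Sigma(b_n,p_n)$ is consistent.

**Lemma 6.6.** *For the product measure $m^\omega$, almost every sequence is realizable over $\Delta$.*

*Proof.* Fix a countable set of variables that contains $U$, all the $b_n$, and infinitely many other variables of each sort. The saturated sets over it form a Borel subset of a Cantor space. By Theorem 5.1(2) and Lemma 4.2, a sequence is realizable iff one of these sets contains $\Delta\cup\bigcup_n\Sigma(b_n,p_n)$. Thus the realizable sequences form an analytic set, which is measurable by Lusin's theorem [Kec, 21.10].

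Suppose that its complement is not null. Then the complement contains a compact set $C$ of positive measure. We choose points $p_n$ and saturated sets $\Delta=\Delta_0\subseteq\Delta_1\subseteq\cdots$, over countable sets of variables, such that:

- the section of $C$ above $(p_0,\dots,p_{n-1})$ has positive measure;
- $\Delta_n$ contains $\Sigma(b_k,p_k)$ for $k<n$;
- the variables of $\Delta_n$ do not include $b_k$ for $k\ge n$.

At step $n$, Fubini's theorem shows that the points $p_n$ with a positive next section form a set of positive measure. By Lemma 6.5 for $\Delta_n$, one of them makes $\Delta_n\cup\Sigma(b_n,p_n)$ consistent. Theorem 5.1(2) then gives $\Delta_{n+1}$.

Since $C$ is closed, $(p_n)\in C$. But $\bigcup_n\Delta_n$ is saturated, so $(p_n)$ is realizable. This is a contradiction. ∎

**Theorem 6.7.** *Assume that there is a Sierpiński set. A theory is consistent in $Ax^{lab}$ iff it has a CON-model. The model can be chosen with at most $\aleph_1$ states and objects.*

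*Proof.* One direction is Lemma 6.4. For the other, let $T$ be consistent and let $Y$ be a Sierpiński set.

*The chain.* We build increasing saturated sets $\Delta_\beta$ over countable sets $U_\beta$, for $\beta<\omega_1$. The set $\Delta_0$ contains $\{a_0{:}\varphi:\varphi\in T\}$, and we take unions at limit stages.

List all triples $(i,a,\alpha)$, consisting of an agent, a state variable and a countable ordinal, in a sequence of length $\omega_1$ in which each occurs uncountably often. Once $\Delta_\alpha$ is defined and $a\in U_\alpha$, formula (7) defines a measure $m$ on $X(U_\alpha)$. Every Borel probability on a compact metrizable space is a Borel image of Lebesgue measure. So we can fix a Borel map

$$h_{i,a,\alpha}:[0,1]\to X(U_\alpha)^\omega$$

that carries Lebesgue measure to $m^\omega$.

At stage $\beta$, consider the $\beta$-th triple $(i,a,\alpha)$. If $\alpha>\beta$ or $a\notin U_\alpha$, change nothing. Otherwise, choose fresh state variables $b_n$. By Lemma 6.6, the sequence $h_{i,a,\alpha}(y)$ is realizable over $\Delta_\beta$ for almost every $y$. It is therefore realizable for all but countably many $y\in Y$.

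Choose such a point $y_\beta\in Y$, different from all earlier choices, and write $h_{i,a,\alpha}(y_\beta)=(p_n)$. Extend $\Delta_\beta\cup\bigcup_n\Sigma(b_n,p_n)$ to a saturated set $\Delta_{\beta+1}$.

*The model.* Put $\Delta=\bigcup_\beta\Delta_\beta$ and $U=\bigcup_\beta U_\beta$. The states are the state variables in $U$. The objects are the terms over the object variables in $U$, with the function symbols acting formally. Let $R(\bar t)$ hold at $a$ iff $(a{:}R(\bar t))\in\Delta$, and let $a\,\mathcal K_i\,c$ iff $(a\,\mathsf R_i\,c)\in\Delta$.

Fix $i$ and $a$, and put $S_{i,a}=\mathcal K_i(a)$. For unlabelled $\varphi$ with free variables in $U$, define

$$[\varphi]=\{c\in\mathcal K_i(a):(c{:}\varphi)\in\Delta\},\qquad\mu([\varphi])=\iota(b{:}\varphi),$$

where $\iota$ is computed in any sufficiently large $\Delta_\beta$. By the truth axioms, the sets $[\varphi]$ form an algebra.

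If $[\varphi]\subseteq[\psi]$, witnessing gives $\forall b(a\,\mathsf R_i\,b\wedge b{:}\varphi\to b{:}\psi)\in\Delta$. By (ι1) and (ι2), $\iota(b{:}\varphi)\le\iota(b{:}\psi)$. So $\mu$ is well defined. It is a finitely additive probability by (ι3), and in particular $S_{i,a}$ is nonempty.

*Countable additivity.* Let $[\varphi_0]\supseteq[\varphi_1]\supseteq\cdots$, with $\inf_n\mu([\varphi_n])>0$. Choose $\alpha$ such that $U_\alpha$ contains $a$ and all free variables of the $\varphi_n$. The set $H=\bigcap_n\widehat{\varphi_n}\subseteq X(U_\alpha)$ has measure

$$m(H)=\inf_n\mu([\varphi_0\wedge\dots\wedge\varphi_n])>0.$$

Hence, for almost every $y$, the sequence $h_{i,a,\alpha}(y)$ has a term in $H$. Only countably many points of $Y$ are exceptions.

The triple $(i,a,\alpha)$ was treated at uncountably many stages, with distinct points $y_\beta$. At one of these stages, some $p_k$ therefore belonged to $H$. The corresponding state $b_k$ lies in every $[\varphi_n]$.

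Thus $\mu$ is continuous at the empty set. Let $\mu_{i,a}$ be its Carathéodory extension to the generated $\sigma$-algebra $\chi_{i,a}$.

*Truth.* For every valuation $v$ into the objects,

$$(M,a,v)\models\varphi\iff(a{:}\varphi^v)\in\Delta.$$

We use induction on the rank from Lemma 5.4. The atomic case holds by definition. The Boolean, quantifier and knowledge cases follow from the truth axioms, FO2 and witnessing. The group operators are handled by (2).

For $P_{i,\ge r}\psi$, the truth set of $\psi$ in $S_{i,a}$ is $[\psi^v]$. This set is measurable, and by (7) its measure is at least $r$ iff $(a{:}P_{i,\ge r}\psi^v)\in\Delta$.

So $M$ is a CON-model, and $T$ holds at $a_0$. ∎

**Corollary 6.8.** *The following are theorems of ZFC.*

1. *A theory is consistent in $Ax^{lab}$ iff it has a CON-model in some forcing extension.*
2. *If $Ax^{lab}$ is complete for CON-models, even for single sentences, then $\mathrm{non}(\mathcal N)=\aleph_1$.*

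*Proof.* Use countably many variables. The axioms and rule instances are then the same in every forcing extension. Derivability is computed by iterating the rules along the ordinals, so it too is unchanged.

For part 1, a theory with a CON-model in an extension is consistent there by Lemma 6.4, and hence consistent. Conversely, force CH and apply Theorem 6.7.

For part 2, the sentence $\varrho$ has a CON-model after CH is forced, so it is consistent by part 1. Completeness gives it a CON-model in the original universe, and Theorem 6.2 applies. ∎

## 7. Conclusion

Finite additivity is not needed for a strong completeness theorem in the first-order logic of [TOD]. The calculus $Ax^\sigma$ is sound and strongly complete for countably additive models, in the same language and with no restriction on domains. Deleting one clause gives a correct calculus for finitely additive models. The construction uses the absence of equality, since it lets a state treat distinct objects as copies of one another.

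The consistency condition changes the picture. Countable domains remain axiomatizable in ZFC. For arbitrary domains, we have shown that

$$\text{there is a Sierpiński set}\ \Longrightarrow\ Ax^{lab}\text{ is strongly complete}\ \Longrightarrow\ \mathrm{non}(\mathcal N)=\aleph_1.$$

We have not determined whether either implication reverses. We also leave open whether, under CH, the labels can be eliminated in favour of natural rules in the original language.

## References

[AH] M. Abadi, J. Y. Halpern. Decidability and expressiveness for first-order logics of probability. *Inform. and Comput.* 112 (1994), 1–36.

[Ba] S. Baratella. A finitary outer measure logic. Preprint, University of Trento.

[BJ] T. Bartoszyński, H. Judah. *Set Theory: On the Structure of the Real Line.* A K Peters, 1995.

[CP] S. Chopoghloo, M. Pourmahdian. Dynamic probability logics: axiomatization & definability. arXiv:2401.07235.

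[FH] R. Fagin, J. Y. Halpern. Reasoning about knowledge and probability. *J. ACM* 41 (1994), 340–367.

[Ga] H. Gaifman. Concerning measures in first order calculi. *Israel J. Math.* 2 (1964), 1–18.

[Go] R. Goldblatt. Deduction systems for coalgebras over measurable spaces. *J. Logic Comput.* 20 (2010), 1069–1100.

[HC] G. E. Hughes, M. J. Cresswell. *A New Introduction to Modal Logic.* Routledge, 1996.

[HM] A. Heifetz, P. Mongin. Probability logic for type spaces. *Games Econom. Behav.* 35 (2001), 31–53.

[Ho] D. N. Hoover. Probability logic. *Ann. Math. Logic* 14 (1978), 287–313.

[IOPR] N. Ikodinović, Z. Ognjanović, A. Perović, M. Rašković. Completeness theorems for σ-additive probabilistic semantics. *Ann. Pure Appl. Logic* 171 (2020), 102755.

[Je] T. Jech. *Set Theory.* Third edition, Springer, 2003.

[Ke] H. J. Keisler. Logic with the quantifier "there exist uncountably many". *Ann. Math. Logic* 1 (1970), 1–93.

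[Kec] A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.

[KLMP] D. Kozen, K. G. Larsen, R. Mardare, P. Panangaden. Stone duality for Markov processes. *Proc. LICS 2013.*

[KMP] D. Kozen, R. Mardare, P. Panangaden. Strong completeness for Markovian logics. *Proc. MFCS 2013.*

[Me] M. Meier. An infinitary probability logic for type spaces. *Israel J. Math.* 192 (2012), 1–58.

[OR] Z. Ognjanović, M. Rašković. Some first-order probability logics. *Theoret. Comput. Sci.* 247 (2000), 191–212.

[SK] D. Scott, P. Krauss. Assigning probabilities to logical formulas. In *Aspects of Inductive Logic*, North-Holland, 1966.

[TOD] S. Tomović, Z. Ognjanović, D. Doder. A first-order logic for reasoning about knowledge and probability. arXiv:1901.06886 (2019), the version cited here. Journal version: *ACM Trans. Comput. Logic* 21 (2020), Article 16.

[Wo] F. Wolter. First order common knowledge logics. *Studia Logica* 65 (2000), 249–271.
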